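\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\EG}{\mathbf E^{\mathrm{Gin}}}
\newcommand{\PG}{\mathbf P^{\mathrm{Gin}}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\renewcommand{\Re}{\mathrm{Re}\,}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[The left tail of the spectral radius]{The left tail of the spectral radius of i.i.d.\ matrices with smooth sharp sub-Gaussian entries}
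\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Large deviation, spectral radius, third-order transition, universality}
\subjclass[2020]{60B20, 60F10}

\begin{abstract}
Consider an $n\times n$ real ($\beta=1$) or complex ($\beta=2$) matrix with i.i.d.\ centered entries of variance $1/n$, whose real and imaginary parts are i.i.d.\ in the complex case. Assume that their law is sharp sub-Gaussian and that its log-density has a bounded continuous second derivative. We prove that all eigenvalues lie in the disk of radius $1-d$ with probability $\exp(-(2\beta/3+o(1))n^2d^3)$, as $n\to\infty$ followed by $d\to0$. Thus the third-order transition of the Ginibre ensembles, including its constant, is universal in this class. The upper bound holds throughout the moderate deviation range $\sqrt{\log n/n}\ll d\ll1$.
\end{abstract}

\maketitle

\section{Introduction and main results}

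Let $\chi$ be a real random variable with mean zero and variance one, and let $\chi'$ be an independent copy. We study $n\times n$ matrices $X$ with i.i.d.\ entries distributed as $\chi/\sqrt n$ in the real case ($\beta=1$) and as $(\chi+\ii\chi')/\sqrt{2n}$ in the complex case ($\beta=2$). Gaussian $\chi$ gives the Ginibre ensembles.

Write $\sigma_1,\dots,\sigma_n$ for the eigenvalues of $X$ and $\rho(X)=\max_i|\sigma_i|$ for its spectral radius. The eigenvalues follow the circular law \cite{TV10}, and $\rho(X)\to1$ in probability \cite{BY86,BCG22}. The linear system $x_{t+1}=gXx_t$, a discrete-time version of May's model \cite{May72}, therefore loses stability at $g=1$. We ask how likely it is to remain stable just beyond this threshold. This requires a positive fraction of the eigenvalues to move. For the Ginibre ensembles the answer follows from the large deviation principle (LDP) for the empirical spectral measure, by solving a constrained equilibrium problem.

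\begin{theorem}[\cite{BZ98,PH98,CMV16}]\label{thm:gin}
For the Ginibre ensembles and $0<r<1$,
\begin{equation}\label{eq:gin}
\lim_{n\to\infty}\frac1{n^2}\log\P\big(\rho(X)\le r\big)=-\frac\beta2\Big(r^2-\frac{r^4}4-\log r-\frac34\Big).
\end{equation}
\end{theorem}

At $r=1-d$ the right side equals $-\frac{2\beta}3d^3+O(d^4)$. This cubic behaviour is known as a \emph{third-order transition}. It is common to many Coulomb gases \cite{MS14,CFLV17}, where it is derived from the joint density of the particles. No such density is available for other i.i.d.\ matrices.

Much more is known to the right of $1$. Xu and Zeng \cite{XZ25} proved LDPs with speed $n$ for the extremal eigenvalues of both Ginibre ensembles, with rate $+\infty$ below $1$. They also showed that $\log\P(\rho(X)\ge1+d)=-(\beta+o(1))nd^2$ for $\sqrt{\log n/n}\ll d\ll1$, and they extended polynomially small upper tail bounds to i.i.d.\ matrices, building on the Gumbel universality of \cite{CEX23}. See \cite{BLO26,MM26} for extensions and sharper asymptotics in integrable models. As pointed out in \cite{XZ25}, large deviations from the circular law are open beyond the Ginibre case.

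The closest result to ours is due to Han \cite{Han26}. Besides finding the right-tail rate for a class of sharp sub-Gaussian laws, he proved that $\P(\rho(X)\le r)\le e^{-cn^2}$ for fixed $r<1$ and sub-Gaussian entries with a bounded density. Here $c>0$ is an unspecified constant that depends on $r$ and on the law, and no matching lower bound is given.

We determine the exponent and the constant of the transition under two assumptions.
\begin{enumerate}
\item[(A1)] $\chi$ is sharp sub-Gaussian: $\E e^{x\chi}\le e^{x^2/2}$ for all $x\in\R$.
\item[(A2)] $\chi$ has a density $e^{-U}$ with $U\in C^2(\R)$ and $C_U:=\sup|U''|<\infty$.
\end{enumerate}
Condition (A1) is the one used by Guionnet and Husson \cite{GH20} for the right tail of Wigner matrices. Both conditions hold for $\sqrt{1-s}\,\chi_0+\sqrt s\,g$ with any $s\in(0,1)$, where $\chi_0$ is a random sign or is uniform on $[-\sqrt3,\sqrt3]$, and $g$ is an independent standard Gaussian. A Gaussian component is not needed, however. By the GHS inequality \cite{EMN76}, (A1) holds whenever $U$ is even and $U''$ is nondecreasing on $[0,\infty)$.

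\begin{theorem}[Universality of the third-order transition]\label{thm:main}
Assume (A1) and (A2), and let $\beta\in\{1,2\}$. For every $\eps>0$ there is $d_0>0$ such that, for every fixed $d\in(0,d_0]$ and all sufficiently large $n$,
\begin{equation}\label{eq:main}
\exp\Big(-(1+\eps)\frac{2\beta}3n^2d^3\Big)\le\P\big(\rho(X)\le1-d\big)\le\exp\Big(-(1-\eps)\frac{2\beta}3n^2d^3\Big).
\end{equation}
\end{theorem}

The upper bound extends to the mirror image of the moderate deviation range of \cite{XZ25}.

\begin{theorem}[Moderate deviations]\label{thm:mdp}
Assume (A1) and (A2), and let $\beta\in\{1,2\}$. For every $\eps>0$ there are $d_0,C>0$ such that, whenever $n\ge C$ and $C\sqrt{\log n/n}\le d\le d_0$,
\begin{equation}\label{eq:mdp}
\P\big(\rho(X)\le1-d\big)\le\exp\Big(-(1-\eps)\frac{2\beta}3n^2d^3\Big).
\end{equation}
\end{theorem}

\begin{remark}
The lower bound is proved only for fixed small $d$, and not in the whole range of Theorem~\ref{thm:mdp}. We do not prove that the limit in \eqref{eq:gin} exists for non-Gaussian entries. Nor do we expect universality beyond the cubic term: lowering the empirical variance of the entries by $O(d^2)$ has a law-dependent cost of order $n^2d^4$.
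\end{remark}

The proofs use the Arnoldi iteration, which brings $X$ to Hessenberg form; see \cite{KV14} for the Gaussian case. Confinement of the spectrum is governed by the first $k\approx2nd$ subdiagonal entries. The use of these entries for the left tail is due to Han \cite{Han26}, as is the idea of comparing the Arnoldi outputs with Gaussian ones after deleting some coordinates. Two further ingredients give the exact constant.

The first is a comparison with the Ginibre ensemble that loses only a factor $e^{Ck^3/n}$. It applies the Brascamp--Lieb inequality on the Fourier side, as in Ball's work on sections of the cube \cite{Bal89}. This loss has the same order as the exponent in \eqref{eq:main}, so the comparison is informative only for much larger deviations of the subdiagonal entries.

The second is a map that rescales the subdiagonal entries and simultaneously corrects the unexplored part of the matrix by an approximate Stein kernel. To leading order, its second-order cost is at most the Gaussian one. For the upper bound, we use it to amplify a deviation until the loss in the comparison is negligible. For the lower bound, we use it to turn a typical matrix into one with spectral radius at most $1-d$.

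\medskip
\noindent{\it Conventions and notations:} Set $\F=\R$ for $\beta=1$ and $\F=\C$ for $\beta=2$. The matrix $\Xi=\sqrt{\beta n}\,X$ has $\beta n^2$ real coordinates $\xi_e$, which are independent copies of $\chi$. Scalar functions applied to $\Xi$, and the product $\circ$, act on real coordinates one at a time. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\langle A,B\rangle=\Re\Tr A^*B$. A \emph{frame} is a matrix with orthonormal columns. The symbols $\PG,\EG$ refer to Gaussian $\chi$. Unless stated otherwise, $c,C>0$ depend only on the law of $\chi$. We use without comment that the matrices of rank at most $j$ in the Hilbert--Schmidt unit ball have an $\eta$-net of size $(C/\eta)^{Cjn}$; see \cite{CP11}.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:mdp}}

\subsection{Arnoldi coordinates}

Let $m,k,L$ be positive integers such that $m$ divides $k$ and $2m\le k\le Lm\le n/8$. Let $V_1\in\F^{n\times m}$ be a Haar distributed frame independent of $X$. From now on, probabilities refer to the pair $(V_1,X)$. Define frames $V_2,\dots,V_{L+1}$ recursively by the QR decompositions
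\[
(1-\Pi_{\le l})XV_l=V_{l+1}B_l,\qquad\text{where}\quad \Pi_l=V_lV_l^*,\quad\Pi_{\le l}=\Pi_1+\dots+\Pi_l .
\]
Put $\Pi=\Pi_{\le L}$, and let $V^\perp$ be a frame spanning $\ker\Pi$, chosen as a measurable function of $\Pi$. For fixed $V_1$, the map
\begin{equation}\label{eq:coord}
\Xi\longmapsto(Y_1,\dots,Y_L,Y^\perp):=(\Xi V_1,\dots,\Xi V_L,\Xi V^\perp)
\end{equation}
is a bijection up to null sets, and it preserves Lebesgue measure. Indeed, the $l$-th step is an orthogonal splitting of the remaining variables that depends only on $Y_1,\dots,Y_{l-1}$. We also set
\[
V=(V_1,\dots,V_{k/m}),\qquad V_+=(V,V_{k/m+1}),\qquad H=V_+^*XV .
\]
Then $XV=V_+H$, and $H$ is block Hessenberg with subdiagonal blocks $B_l$.

Under $\PG$ the coordinates \eqref{eq:coord} are independent standard Gaussians. Hence the blocks $V_l^*XV_{l'}$ with $l\le l'\le L$, and the matrix $(V^\perp)^*XV^\perp$, have i.i.d.\ Gaussian entries of variance $1/n$. The $B_l$ are independent, and $B_l$ has the singular values of an $(n-lm)\times m$ matrix with such entries. By conjugation invariance, $V_+$ is Haar distributed and independent of $H$.

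\begin{lemma}\label{lem:tame}
There is an absolute constant $K$ such that, with probability at least $1-e^{-k^3/n}$,
\begin{equation}\label{eq:split}
X=X_0+X_1\qquad\text{with}\quad\|X_0\|\le K,\quad\|X_1\|_2^2\le8k^3/n^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:split} fails, and let $j\ge1$ be the number of singular values above $K$. The sum of their squares is at least $s^2:=K^2j+8k^3/n^2$. Therefore $\langle X,\Omega\rangle\ge s/2$ for some $\Omega$ in a $\frac14$-net of the matrices of rank at most $j$ in the unit ball. By (A1), this has probability at most $C^{jn}e^{-ns^2/8}$. Take $K$ large and sum over $j$.
\end{proof}

Call $H$ \emph{tame} if $H=H_0+H_1$ with $\|H_0\|\le2K$ and $\|H_1\|_2^2\le32k^3/n^2$. In that case we obtain $H_0$ by capping the singular values of $H$ at $2K$. Both theorems will follow from the next two propositions, which are proved in Section~\ref{sec:prop}.

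\begin{proposition}[Comparison]\label{prop:comp}
There are $c,C>0$ such that the following holds for $n\ge C$ and $\sqrt n\le k\le cn$. If $E$ is an event determined by $(V_+,H)$ on which $H$ is tame, then
\begin{equation}\label{eq:comp1}
\P(E)\le e^{Ck^3/n}\,\PG(E)^{c}.
\end{equation}
If moreover $E$ is determined by $H$ alone, then
\begin{equation}\label{eq:comp2}
\P(E)\le e^{Ck^3/n}\,\PG(E)^{1-Ck/n}.
\end{equation}
\end{proposition}

For the second proposition, define
\begin{equation}\label{eq:S}
\lambda_l=\frac{(k-lm)_+}{2n},\qquad D=\sum_{l=1}^L\lambda_l\,\Pi_{l+1}X\Pi_l,\qquad S=\beta nm\sum_{l=1}^L\lambda_l^2 .
\end{equation}
Note that $ck^3/n\le S\le\beta k^3/(12n)$, and that $S=(1+O(1/k))\beta k^3/(12n)$ if $m=1$.

\begin{proposition}[Displacement]\label{prop:disp}
Let $\eps\in(0,1)$ and $T\ge1$. There are $\kappa\in(0,\frac18)$ and $c_1,C_1>0$, depending on $\eps$ and $T$, such that the following holds if $n\ge C_1$, $\sqrt n\le k\le c_1n$ and $Lm\le\kappa n$. There exist an event $\cG$, a real random variable $\cD$ and a random matrix $N$, all determined by $(V_1,X)$, with these properties.
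\begin{enumerate}
\item[(i)] $\P(\cG^c)\le e^{-2S}$, and \eqref{eq:split} holds on $\cG$.
\item[(ii)] $N\Pi=0$ and $\|N\|\le C_1(k/n)^{3/2}$.
\item[(iii)] For $|t|\le T$ the map $\cT_t(V_1,X)=(V_1,X-tD+tN)$ is injective, and every event $E\subset\cG$ satisfies
\begin{equation}\label{eq:disp}
\P(\cT_tE)\ge\E\Big[\one_E\exp\big(t\cD-(1+\eps)t^2S\big)\Big].
\end{equation}
\end{enumerate}
\end{proposition}

We may assume $Tc_1\le1$. Since $N\Pi=0$, the map $\cT_t$ then preserves $V_1,\dots,V_{L+1}$, multiplies $B_l$ by $1-t\lambda_l$, and leaves the other blocks of $H$ unchanged. This linear operation on $H$ increases $\|\cdot\|$ and $\|\cdot\|_2$ by a factor of at most $2$. Hence $H$ is tame on $\cT_t\cG$. Also, taking $t=-u$ in \eqref{eq:disp} and bounding the left side by $1$ gives
\begin{equation}\label{eq:Dtail}
\P\big(\cG\cap\{\cD\le-2uS\}\big)\le e^{-(1-\eps)u^2S},\qquad0\le u\le1 .
\end{equation}

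\subsection{Proof of Theorem \ref{thm:mdp}}

Take $m=1$ and $L=k=\lfloor2nd\rfloor$. The blocks $B_l$ are now positive numbers $b_l$. Define $Z$ by
\begin{equation}\label{eq:Z}
\prod_{l=1}^{k-1}b_l^{-\beta(k-l)}=e^{(1+2Z)S}.
\end{equation}

\begin{lemma}\label{lem:trace}
We have $\P(\rho(X)\le1-d)\le n^{Ck}\,\E\min\big\{1,e^{-2(1-Z)S}\big\}$.
\end{lemma}

\begin{proof}
Let $g\in\F^n$ be an independent standard Gaussian vector, and set $\widetilde X=X+n^{-1}V_1g^*$. The corresponding perturbation of $\Xi$ is centered, and its squared Hilbert--Schmidt norm has mean $\beta$. By $U''\le C_U$ and Jensen's inequality, the density of $\widetilde X$ is everywhere at least $e^{-\beta C_U/2}$ times that of $X$. So it suffices to bound $\P(\rho(\widetilde X)\le1-d)$.

Condition on $(V_1,X)$. The variables $g_j=g^*V_j$ are independent standard Gaussians in $\F$. Moreover, $X^{j-1}V_1-b_1\cdots b_{j-1}V_j$ lies in the span of $V_1,\dots,V_{j-1}$. Expanding the power, we get
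\[
\Tr\widetilde X^j=\frac jn\,b_1\cdots b_{j-1}\,g_j+(\text{a function of }g_1,\dots,g_{j-1}),\qquad j\le k .
\]
If $\rho(\widetilde X)\le1-d$, then $|\Tr\widetilde X^j|\le ne^{-jd}$ for all $j$. Integrating over $g_k,\dots,g_1$ in this order, we bound the conditional probability of this event by
\[
\prod_{j=1}^k\Big(\frac{Cn^2e^{-jd}}{b_1\cdots b_{j-1}}\Big)^\beta\le n^{Ck}e^{-\beta dk^2/2}e^{(1+2Z)S}.
\]
The claim follows, since $\beta dk^2/2\ge\beta k^3/(4n)\ge3S$.
\end{proof}

\begin{lemma}\label{lem:Z}
Let $\eps\in(0,1)$. If $k\ge\sqrt n$, and $k/n$ and $1/n$ are small enough in terms of $\eps$, then
\[
\P(Z\ge u)\le e^{-(u^2-\eps)S},\qquad0\le u\le1 .
\]
\end{lemma}

\begin{proof}
We start with a rough bound for large values of $Z$. Let $T\ge1$ and $0\le z\le T+1$. Under $\PG$ the variables $\beta nb_l^2$ are independent and chi-squared with $\beta(n-l)$ degrees of freedom. For $s=z(k-l)$ and $k/n$ small, the estimate $(\log\Gamma)'(x)=\log x+O(1/x)$ gives
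\[
\EG b_l^{-\beta s}=\Big(\frac{\beta n}2\Big)^{\beta s/2}\frac{\Gamma(\beta(n-l-s)/2)}{\Gamma(\beta(n-l)/2)}
=\exp\Big(\frac\beta{2n}\Big(ls+\frac{s^2}2\Big)+O_T\Big(\frac{k^3}{n^2}+\frac kn\Big)\Big).
\]
Multiplying over $l$, we obtain $\log\EG e^{z(1+2Z)S}=(z+z^2+O_T(k/n+1/k))S$. By Markov's inequality, $\PG(Z\ge z)\le e^{-(z^2-1)S}$ once $k/n$ and $1/k$ are small in terms of $T$. Under the same condition, \eqref{eq:comp2} yields
\begin{equation}\label{eq:rough}
\P(Z\ge z,\ H\text{ tame})\le e^{(C_0-z^2)S},\qquad0\le z\le T+1,
\end{equation}
with a constant $C_0>0$ that does not depend on $T$.

We now remove $C_0$. Put $\delta=\eps/4$ and $T=(C_0+3)/(2\delta)$. We may assume $u\ge\delta$. Apply Proposition~\ref{prop:disp} with this $T$ and with $\min\{\delta,T^{-2}\}$ in place of $\eps$, and let
\[
E=\cG\cap\{Z\ge u\}\cap\{\cD>-2(u-\delta)S\}.
\]
The map $\cT_T$ increases $Z$ by at least $T$, because
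\[
-\beta\sum_l(k-l)\log(1-T\lambda_l)\ge2\beta nT\sum_l\lambda_l^2=2TS .
\]
Thus $\cT_TE\subset\{Z\ge u+T,\ H\text{ tame}\}$. Combining \eqref{eq:disp} with \eqref{eq:rough}, we get
\[
\frac1S\log\P(E)\le2T(u-\delta)+T^2+1+C_0-(u+T)^2\le C_0+1-2T\delta=-2 .
\]
Together with \eqref{eq:Dtail} and $\P(\cG^c)\le e^{-2S}$, this gives
\[
\P(Z\ge u)\le2e^{-2S}+e^{-(1-\delta)(u-\delta)^2S}\le3e^{-(u^2-3\delta)S}.
\]
Since $S\ge c\sqrt n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mdp}]
We may assume that $1/\eps$ is an integer. Split the expectation in Lemma~\ref{lem:trace} according to the position of $Z$ relative to the points $\eps,2\eps,\dots,1$. Since $u^2+2(1-u)\ge1$, Lemma~\ref{lem:Z} bounds each part by $e^{-(1-3\eps)S}$. Hence
\[
\P(\rho(X)\le1-d)\le(1+1/\eps)\,n^{Ck}e^{-(1-3\eps)S}.
\]
Here $S=(1+O(1/k))\frac{2\beta}3n^2d^3$, and the prefactor is at most $e^{\eps S}$ when $nd^2/\log n$ is large. Renaming $\eps$ proves \eqref{eq:mdp}.
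\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Only the lower bound remains. We now take $m$ proportional to $n$, so that the number of Arnoldi steps is bounded. Their typical behaviour is then universal, by the following consequence of \cite{BvH24}.

\begin{lemma}\label{lem:norm}
Let $G$ be a Ginibre matrix over $\F$, independent of $(V_1,X)$. For every fixed noncommutative polynomial $\mathsf p$, we have $\|\mathsf p(X,X^*,\Pi_1)\|-\|\mathsf p(G,G^*,\Pi_1)\|\to0$ in probability.
\end{lemma}

\begin{proof}
We recall the spectrum universality theorem of \cite[Section 2]{BvH24}. Let $Y$ be the sum of a deterministic self-adjoint matrix of size $O(n)$ and of independent centered self-adjoint matrices of norm at most $R$. Let $Y'$ be Gaussian with the same mean and covariance. With probability $1-O(ne^{-s})$, the Hausdorff distance between their spectra is at most
\[
C\big(\sigma_*s^{1/2}+R^{1/3}\sigma^{2/3}s^{2/3}+Rs\big),
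\]
where $\sigma^2=\|\E(Y-\E Y)^2\|$ and $\sigma_*^2=\sup_{|v|=|w|=1}\E|v^*(Y-\E Y)w|^2$.

Condition on $\Pi_1$. Truncating $\chi$ at $\log n$ and standardizing it again changes $X$ by $o(1)$ in norm, with probability tending to one. A fixed self-adjoint linear pencil in $X,X^*,\Pi_1$ with matrix coefficients then has $\sigma=O(1)$, $\sigma_*=O(n^{-1/2})$ and $R=O(n^{-1/2}\log n)$. Its spectrum is therefore within $o(1)$ of that of the Gaussian pencil. In particular $\|X\|\le3$ with probability tending to one.

We may assume that $\mathsf p$ is self-adjoint. The linearization trick \cite{HT05,And13} gives, for each $z\in\R$, a self-adjoint pencil whose least singular value is comparable to $\min\{1,\operatorname{dist}(z,\operatorname{spec}\mathsf p)\}$, uniformly in $z$ and in arguments of norm at most $3$. Letting $z$ run through a fine finite grid shows that the spectra of the two polynomials are within $o(1)$ of each other.
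\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:main}]
Fix $\eps\in(0,\frac12)$, and take $\kappa,c_1,C_1$ from Proposition~\ref{prop:disp} with $T=1$. Choose an integer $j\ge1$ with $(j+1)(1-\kappa/2)^{j/2}<\frac14$. Then choose, in this order, $d$ small, $\gamma$ large and $\alpha$ small, with $k'=2(1+\eps)d/\alpha$ an integer. None of these depends on $n$. Set
\[
m=\lfloor\alpha n\rfloor,\qquad k=k'm,\qquad L=\lfloor\kappa/\alpha\rfloor,\qquad X'=(1-\Pi)X(1-\Pi).
\]

We claim that, with probability tending to one, the singular values of every $B_l$ with $l\le L$ lie in $[\frac12,\sqrt{1-l\alpha}+2\sqrt\alpha]$, and
\begin{equation}\label{eq:typ}
\|X\|\le3,\qquad\|(X')^j\|\le\frac14,\qquad\Big\|\sum_{l\le l'\le L}e^{-\gamma(l'-l)/L}\,\Pi_lX\Pi_{l'}\Big\|\le C\sqrt{\alpha+1/\gamma}.
\end{equation}
Under $\PG$ all these bounds hold with room to spare. For $B_l$ and $X$ they follow from the classical limits of extreme singular values. For $X'$ we use that $\|G^j\|\le j+1+o(1)$ for a Ginibre matrix \cite{BY86,HT05}. In the Arnoldi basis, the last matrix in \eqref{eq:typ} has independent Gaussian entries of variance at most $1/n$. The variances in each row and column sum to at most $\alpha+1/\gamma$, so its norm is bounded by \cite{BvH16}.

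To pass to $\P$, put $A_l=(1-\Pi_{\le l})X\Pi_l$. Given $\|X\|\le3$, the singular values of $B_l$ are at least $\frac12$ if and only if $\|9\Pi_l-A_l^*A_l\|\le9-\frac14$. In that case $\Pi_{l+1}=\varphi(A_lA_l^*)$ with $\varphi(x)=\min\{4x,1\}$. By Lemma~\ref{lem:norm} and induction on $l$, each $\Pi_l$ is therefore approximated in norm, to any accuracy and with probability tending to one, by one and the same polynomial in both ensembles. Another application of Lemma~\ref{lem:norm} proves the claim.

Let $E$ be the intersection of the event in the claim with $\cG\cap\{\cD>-2\eps S\}$. By \eqref{eq:Dtail} we have $\P(E)\to1$. Hence \eqref{eq:disp} gives, for large $n$,
\begin{equation}\label{eq:T1}
\P(\cT_1E)\ge\tfrac12e^{-(1+3\eps)S}.
\end{equation}

On $E$, consider the matrices
\[
X_\eta=X-D+N-(1-\eta)\Pi_{L+1}X\Pi_L,\qquad0\le\eta\le1 .
\]
At $\eta=0$ the range of $\Pi$ is invariant. The two diagonal blocks are $\Pi(X-D)\Pi$ and $X''=X'+(1-\Pi)N$. Conjugate the first block by $\sum_{l\le L}e^{\gamma l/L}\Pi_l$, whose condition number on the range of $\Pi$ is at most $e^\gamma$. Since $(1-\lambda_l)\sqrt{1-l\alpha}\le e^{-k/(2n)}$, the result has norm at most
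\[
e^{\gamma/L}\big(e^{-k/(2n)}+2\sqrt\alpha\big)+C\sqrt{\alpha+1/\gamma}\le1-(1+\eps/2)d
\]
for large $n$, by the choice of $d,\gamma,\alpha$. For the second block, recall that $\|N\|\le C_1(3d)^{3/2}$. As $d$ is small, we have $\|X''\|\le4$, $\|(X'')^j\|\le\frac12$ and $(1-d)^j\ge\frac34$.

It follows that at $\eta=0$ the resolvent of $X_\eta$ is bounded on $\{|z|\ge1-d\}$ by a constant independent of $\alpha$ and $n$. So there is $\eta\in(0,1)$, also independent of $\alpha$ and $n$, such that $\rho(X_\eta)\le1-d$ on $E$.

In the coordinates \eqref{eq:coord}, passing from $X-D+N$ to $X_\eta$ only multiplies $(1-\Pi)Y_L$ by $\eta$. This map is injective, with Jacobian at least $\eta^{\beta mn}$. On $\cT_1E$ it moves $\Xi$ by at most $C\sqrt{nm}$ in Hilbert--Schmidt norm, and $\|U'(\Xi)\|_2\le Cn$ along the way. Hence it lowers the log-density by at most $C\sqrt\alpha\,n^2$. Combining this with \eqref{eq:T1} and $S\le(1+\eps)^3\frac{2\beta}3n^2d^3$, we find
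\[
\liminf_{n\to\infty}\frac1{n^2}\log\P\big(\rho(X)\le1-d\big)\ge-(1+3\eps)(1+\eps)^3\,\frac{2\beta}3d^3-C\sqrt\alpha+\beta\alpha\log\eta .
\]
Let $\alpha\to0$ and rename $\eps$.
\end{proof}

\section{Proofs of Propositions \ref{prop:comp} and \ref{prop:disp}}\label{sec:prop}

We realize a Haar frame $V_+$ as the first $k+m$ columns of a Haar matrix $O$ in $SO(n)$ or $U(n)$. In the Hilbert--Schmidt metric, these groups satisfy a logarithmic Sobolev inequality with constant $C/n$ \cite[Chapter 5]{Mec19}. By \cite{BG99}, every Lipschitz function $F$ of $O$ then satisfies
\begin{equation}\label{eq:BG}
\E e^{F-\E F}\le\E e^{C|\nabla F|^2/n}.
\end{equation}
In particular, a centered $1$-Lipschitz function is sub-Gaussian with variance $C/n$.

\subsection{Proof of Proposition \ref{prop:comp}}

Let $M(s)=\E e^{s\chi}$. By (A1) the third cumulant of $\chi$ vanishes. So, for complex $s$ near $0$,
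\[
R(s):=\log M(s)-s^2/2=c_4s^4+c_5s^5+O(|s|^6)
\]
with real $c_4,c_5$. For $x,\zeta\in\R$ and $q>0$, define
\begin{gather*}
f_x(\zeta)=|M(x+\ii\zeta)|e^{-x^2/2},\qquad\psi(x,q)=q\log\int_\R f_x(\sqrt q\,t)^{1/q}\frac{\dd t}{\sqrt{2\pi}},\\
P(x,q)=c_4(x^4-6x^2q+3q^2)+c_5(x^5-10x^3q+15xq^2).
\end{gather*}

\begin{lemma}\label{lem:psi}
For all $x,\zeta\in\R$,
\begin{equation}\label{eq:f}
f_x(\zeta)\le f_x(0)(1+\zeta^2/C_U)^{-1/2}\le(1+\zeta^2/C_U)^{-1/2}.
\end{equation}
There is $\delta_0>0$ such that, for $0<q\le\frac14$,
\begin{equation}\label{eq:psi}
\psi(x,q)\le Cq\quad(x\in\R),\qquad\quad\psi(x,q)\le P(x,q)+C(x^2+q)^3\quad(|x|\le\delta_0).
\end{equation}
\end{lemma}

\begin{proof}
We follow the argument for the Fisher information bound of \cite{Zha07}. Let $\E_x$ denote expectation under the tilt $e^{x\chi}/M(x)$. Integration by parts gives $\E_x(U'-x)^2=\E_xU''\le C_U$. Write $\E_xe^{\ii\zeta\chi}=ae^{\ii b}$ with $a\ge0$. A second integration by parts gives
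\[
|\zeta|a=\big|\E_x[(U'(\chi)-x)\sin(\zeta\chi-b)]\big|\le\sqrt{C_U(1-a^2)} .
\]
This is the first inequality in \eqref{eq:f}, and the second is (A1).

For $q\le\frac14$ we have $(1+qt^2/C_U)^{1/(4q)}\ge1+t^2/(4C_U)$. This gives $\psi\le Cq$. It also shows that, for fixed $\delta_0$, the integral of $(f_x(\sqrt q\,t)/f_x(0))^{1/q}$ over $\sqrt q|t|>\delta_0$ is $O(e^{-c/q})$.

For $|x|,|\zeta|\le\delta_0$ with $\delta_0$ small, we have $\Re R(x+\ii\zeta)=R(x)+\zeta^2r(x,\zeta)$ with $|r|\le C(x^2+\zeta^2)\le\frac14$. Thus, for a real standard Gaussian $g$,
\[
\psi(x,q)=R(x)+q\log\Big(\E\big[e^{g^2r(x,\sqrt qg)};\ \sqrt q|g|\le\delta_0\big]+O(e^{-c/q})\Big).
\]
Now use $e^{g^2r}\le1+g^2r+g^4r^2e^{g^2/4}$ and $\log(1+y)\le y$. This gives
\[
\psi(x,q)\le\E\big[\Re R(x+\ii\sqrt qg);\ \sqrt q|g|\le\delta_0\big]+C(x^2+q)^3,
\]
and the expectation equals $P(x,q)+O((x^2+q)^3)$.
\end{proof}

Let $\delta>0$ be small and put $\theta=\delta^6$. Constants do not depend on $\delta$ until we fix it in Step 3 below. Take a smooth $\vartheta:\R_+\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. As functions of $z=(x,\sqrt q)\in\R^2$, set
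\[
\Theta(z)=\vartheta(|z|^2/\delta^2)P(x,q),\qquad\mu(z)=\min\{|z|,\delta\}^3 .
\]
Averaging the two bounds in \eqref{eq:psi} with weights $1-\vartheta$ and $\vartheta$ gives
\begin{equation}\label{eq:maj}
\psi(x,q)\le\Theta(z)+C\mu(z)^2,\qquad x\in\R,\quad0<q\le\theta .
\end{equation}
The definitions also give, almost everywhere,
\begin{equation}\label{eq:der}
|\Theta|\le C\delta^2|z|^2,\qquad|\nabla\Theta|\le C\mu,\qquad|\nabla^2\Theta|+|\nabla\mu|+|\partial_q\Theta|+|\partial_q\mu^2|\le C\delta^2 .
\end{equation}

For a fixed frame $V$, let $p_V$ be the density of $\xi V$, where $\xi$ is a row of $\Xi$. Let $w_V$ be its ratio to the standard Gaussian density on $\F^k\cong\R^{\beta k}$. By \eqref{eq:coord}, the law of $(V_+,H)$ under $\P$ has density
\[
W=\prod_{a=1}^nw_V(y_a)
\]
with respect to its law under $\PG$, where the $y_a$ are the rows of $\sqrt{\beta n}\,V_+H$. We will show that, for some constant $p>1$ and every tame $H$,
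\begin{equation}\label{eq:Wp}
\EG[W^p\mid H]\le\exp\Big(Ck^3/n+Ck\big(\|H\|_2-\sqrt k\big)^2\Big).
\end{equation}

This implies the proposition. Indeed, under $\PG$ the variable $\sqrt{\beta n}\|H\|_2$ is the norm of a standard Gaussian vector in $\R^{\beta nk}$, so $\EG\exp(\frac n4(\|H\|_2-\sqrt k)^2)\le C$. H\"older's inequality with exponent $p$ gives \eqref{eq:comp1}. For \eqref{eq:comp2}, first integrate out $V_+$, and then apply H\"older's inequality with exponent $n/(4Ck)$.

From now on $H$ is fixed and tame, and $\E$ is the expectation over the Haar frame $V_+$. Let $v_j$ be the rows of $V$, and put $q_j=|v_j|^2$. Set
\[
x=\sqrt{\beta n}\,V_+HV^*,\qquad x^0=\sqrt{\beta n}\,V_+H_0V^* .
\]
For a real coordinate $e$ of the entry $(a,j)$, put $z_e=(x^0_e,\sqrt{q_j})$. Define
\[
F=\sum\nolimits'\Theta(z_e),\qquad Q=\Big(\sum\nolimits'\mu(z_e)^2\Big)^{1/2},
\]
where $\sum'$ runs over the real coordinates of the off-diagonal entries.

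\smallskip
\noindent\emph{Step 1: one row.} Fix $a$, write $y=y_a$, and let $e$ run over the real coordinates of row $a$. These coordinates of $x$ form the vector $yV^*$. Tilt each $\xi_e$ by $e^{x_e\xi_e}/M(x_e)$, and let $\widetilde p$ be the resulting density of $\xi V$. Then
\[
w_V(y)=(2\pi)^{\beta k/2}\,\widetilde p(y)\prod_ef_{x_e}(0).
\]
By $U''\le C_U$ and the Cauchy--Schwarz inequality, $\widetilde p(y+h)\widetilde p(y-h)\ge\widetilde p(y)^2e^{-C_U|h|^2}$. Taking square roots and integrating over $h$ gives the first of the two bounds
\begin{equation}\label{eq:w}
w_V(y)\le C_U^{\beta k/2},\qquad\quad w_V(y)\le(2\pi)^{-\beta k/2}\int_{\F^k}\prod_ef_{x_e}\big((sV^*)_e\big)\,\dd s .
\end{equation}
The second follows from Fourier inversion.

\smallskip
\noindent\emph{Step 2: heavy coordinates.} For $J\subset\{1,\dots,n\}$ and $j\notin J$, let
\[
\ell_j(J)=v_j\Big(1-\sum_{i\in J}v_i^*v_i\Big)^{-1}v_j^* .
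\]
The inverse exists almost surely if $|J|\le n-k$. We have $\ell_j(J)\ge q_j$ and $\sum_{j\notin J}\ell_j(J)=k$. Starting from $J=\emptyset$, repeatedly add to $J$ the smallest index $j\notin J$ with $\ell_j(J)>\theta$. Stop when there is none, or when $|J|=m_0:=\lceil k/\theta^2\rceil$. Let $\ell^{(1)},\ell^{(2)},\dots$ be the values of $\ell_j(J)$ at the successive selections, and set
\[
\cL=-\sum_t\log(1-\ell^{(t)})\ \ge\ \max\Big\{\theta|J|,\ \sum_{j\in J}q_j\Big\}.
\]

Let $\omega=\min\{1,g^2/C_U\}$, with $g$ a real standard Gaussian. There is $c_0\in(0,1)$ such that
\begin{equation}\label{eq:gain}
\E_\omega(1-\ell+\omega\ell)^{-\beta/2}\le(1-\ell)^{-(1-c_0)\beta/2},\qquad0\le\ell<1 .
\end{equation}
To see this, divide the logarithm of the left side by $-\frac\beta2\log(1-\ell)$. The ratio is continuous and less than $1$ on $(0,1)$. It tends to $1-\E\omega$ at $0$, and its limit superior at $1$ is at most $\frac12$.

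We claim that, for small $\delta$,
\begin{equation}\label{eq:logW}
\log W\le F+CQ^2+Ck^3/n+\Big(1-\frac{c_0}2\Big)\frac{\beta n}2\cL .
\end{equation}
If $|J|=m_0$, then $\cL\ge k/\theta$. In this case \eqref{eq:logW} holds because $\log W-F\le Cnk$, by the first bounds in \eqref{eq:w} and \eqref{eq:der}.

Suppose now that $|J|<m_0$, so that $\ell_j(J)\le\theta$ for all $j\notin J$. By \eqref{eq:f}, the factors in \eqref{eq:w} that belong to an index $j\in J$ have product at most
\[
(1+|sv_j^*|^2/C_U)^{-1/2}\le\E_{\omega}\exp(-\omega_j|sv_j^*|^2/2),
\]
where the $\omega_j$ are independent copies of $\omega$. Put $\omega_j=1$ for $j\notin J$, and define
\[
\Gamma=\sum_j\omega_jv_j^*v_j,\qquad\widetilde q_j=\omega_jv_j\Gamma^{-1}v_j^* .
\]

The geometric Brascamp--Lieb inequality \cite{Bal89} states that
\[
\int\prod_eh_e(u_e\cdot s)^{a_e}\,\dd s\le\prod_e\Big(\int_\R h_e\Big)^{a_e}
\]
for functions $h_e\ge0$, unit vectors $u_e$ and weights $a_e>0$ with $\sum_ea_eu_eu_e^{\mathsf T}=1$. Substitute $s\mapsto s\Gamma^{-1/2}$ in \eqref{eq:w}. The rows $\sqrt{\omega_j}\,v_j\Gamma^{-1/2}$ form a frame, so the inequality applies with weight $\widetilde q_j$ for each real coordinate of index $j$. The Gaussian factors from $J$ contribute $1$ after normalization. Therefore
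\begin{equation}\label{eq:BL}
w_V(y_a)\le\E_\omega\Big[(\det\Gamma)^{-\beta/2}\exp\Big(\sum_{j\notin J}\ \sum_{e\in(a,j)}\psi(x_e,\widetilde q_j)\Big)\Big].
\end{equation}

Lower the weights from $1$ to $\omega_j$ one at a time, in the order of selection. At the $t$-th step the current matrix dominates the one with the earlier rows fully removed. Hence its determinant is multiplied by at least $1-\ell^{(t)}+\omega_j\ell^{(t)}$, where $j$ is the $t$-th selected index. By \eqref{eq:gain},
\[
\E_\omega(\det\Gamma)^{-\beta/2}\le e^{(1-c_0)\beta\cL/2}.
\]

For $j\notin J$ we have $q_j\le\widetilde q_j\le\ell_j(J)\le\theta$, and thus $\sum_{j\notin J}(\widetilde q_j-q_j)\le\sum_{j\in J}q_j\le\cL$. We bound the exponent in \eqref{eq:BL} uniformly in $\omega$ and sum over $a$, as follows.
\begin{itemize}
\item The terms with $j=a$ contribute at most $C\sum_{a\notin J}\ell_a(J)=Ck\le Ck^3/n$, by \eqref{eq:psi}.
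\item To the other terms apply \eqref{eq:maj}, and then replace $\widetilde q_j$ by $q_j$. By \eqref{eq:der} this costs $C\delta^2n\cL$.
\item Replace $x$ by $x^0$. By \eqref{eq:der} this costs $CQ^2+C\|x-x^0\|_2^2\le CQ^2+Ck^3/n$.
\item Insert the terms of $F$ with $j\in J$. Since $\sum_a|x^0_{aj}|^2\le Cnq_j$, this costs $C\delta^2n\cL$.
\end{itemize}
For small $\delta$ these bounds add up to \eqref{eq:logW}.

\smallskip
\noindent\emph{Step 3: integration over the frame.} Fix $p>1$ with $p^2(1-c_0/2)\le1-c_0/4$, and let $p'=p/(p-1)$. By \eqref{eq:logW} and H\"older's inequality,
\begin{equation}\label{eq:holder}
\E W^p\le e^{Ck^3/n}\Big(\E e^{pp'(F+CQ^2)}\Big)^{1/p'}\Big(\E e^{(1-c_0/4)\beta n\cL/2}\Big)^{1/p}.
\end{equation}

The map $O\mapsto(z_e)_e$ is $C\sqrt n$-Lipschitz, because $\|H_0\|\le2K$. By \eqref{eq:der}, $|\nabla F|^2\le CnQ^2$, and $Q$ is $C\delta^2\sqrt n$-Lipschitz. The Cauchy--Schwarz inequality and \eqref{eq:BG} give
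\begin{equation}\label{eq:flat}
\E e^{pp'(F+CQ^2)}\le e^{pp'\E F}\,\E e^{C'Q^2}\le2\exp\big(pp'\E F+2C'\E Q^2\big).
\end{equation}
The last step holds for small $\delta$, since $C'$ does not depend on $\delta$ while $Q-\E Q$ is sub-Gaussian with variance $C\delta^4$. We now fix $\delta$.

To compute the expectations, take $a\ne j$ and let $o,o'$ be rows $a,j$ of $O$. Pad $H_0$ with zeros to size $n\times n$. Given $o'$, the row $o$ is uniform on the unit sphere orthogonal to $o'$. Hence each real coordinate $x_e^0$ of $x^0_{aj}$ is conditionally symmetric, with second and fourth moments $(1+O(1/n))\widehat q$ and $(3+O(1/n))\widehat q^{\,2}$, and sixth moment $O(\widehat q^{\,3})$. Here
\[
\widehat q=|H_0o'^*|^2-|o'H_0o'^*|^2\le Cq_j .
\]
It follows that $\E|z_e|^6\le C(k/n)^3$ and
\[
\E[P(x^0_e,q_j)\mid o']=3c_4(\widehat q-q_j)^2+O(q_j^2/n).
\]
The quadratic form $|H_0o'^*|^2-q_j$ has mean $(\|H_0\|_2^2-k)/n$ and variance $O(k/n^2)$. Also $\E|o'H_0o'^*|^4\le C(k/n)^4$, since only $k+m\le2k$ coordinates of $o'$ are involved. As $|\Theta-P|\le C|z|^6$ and $k\le k^3/n$, we obtain
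\begin{equation}\label{eq:mean}
|\E F|+\E Q^2\le Ck^3/n+C\big(\|H_0\|_2^2-k\big)^2\le Ck^3/n+Ck\big(\|H\|_2-\sqrt k\big)^2,
\end{equation}
using tameness in the last step.

It remains to bound the last factor in \eqref{eq:holder}. Given some rows of a Haar frame, the other rows form a Haar frame after renormalization. So for a fixed sequence of distinct indices $j_1,j_2,\dots$, the variables $\ell_{j_t}(\{j_1,\dots,j_{t-1}\})$ are independent, with laws $\mathrm{Beta}(\beta k/2,\beta(n-t+1-k)/2)$. If $t\le m_0$, $k/n$ is small and $n$ is large, such a variable $\ell$ satisfies
\[
\E\big[(1-\ell)^{-(1-c_0/4)\beta n/2};\ \ell>\theta\big]\le e^{Ck\log(n/k)}(1-\theta)^{c_0n/16}\le\frac1{2n}.
\]
Summing over all sequences that could be selected gives
\[
\E e^{(1-c_0/4)\beta n\cL/2}\le\sum_{t\ge0}n^t(2n)^{-t}=2 .
\]
Together with \eqref{eq:holder}, \eqref{eq:flat} and \eqref{eq:mean}, this proves \eqref{eq:Wp} and Proposition~\ref{prop:comp}.\qed

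\subsection{Proof of Proposition \ref{prop:disp}}

It suffices to prove \eqref{eq:disp} with $C\eps$ in place of $\eps$.

\smallskip
\noindent\emph{Step 1: an approximate Stein kernel.} There is $h\in C^1_c(\R)$ such that, with $\tau=1+h$,
\begin{equation}\label{eq:stein}
\E h(\chi)=0,\qquad\E\big[U''(\chi)\tau(\chi)^2+h'(\chi)^2\big]<1+\eps .
\end{equation}
Indeed, integration by parts shows that the second expectation equals $\E(U'+U'h-h')^2$. The functions $U'h-h'=-e^U(he^{-U})'$ are dense among the centered functions in $L^2(e^{-U}\dd x)$, because only constants are orthogonal to all of them. Let them converge to $x-U'(x)$. The second expectation then tends to $\E\chi^2=1$, and
\[
\E h=\E[\chi(U'h-h')]\longrightarrow\E[\chi(\chi-U'(\chi))]=0 .
\]
Subtracting a small multiple of a fixed bump function makes $\E h$ exactly zero.

Next choose $s_0>0$ so small that the bounded function
\[
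\phi(x)=\tau(x)^2\sup_{|s|\le s_0}U''(x+s)+(1+2s_0)h'(x)^2
\]
satisfies $\E\phi(\chi)\le1+\eps$. We may assume $s_0\le\frac12$. The remaining constants are chosen in this order: $\eta$ small, $R_0$ large, $\kappa$ small and $c_1$ small.

\smallskip
\noindent\emph{Step 2: the event $\cG$.} Put $\Delta=-\sqrt{\beta n}\,D$ and $\varsigma=\sqrt S/n$, so that $\varsigma$ is comparable to $(k/n)^{3/2}$. For a matrix $A$, let $A^\flat$ be obtained by clipping every real coordinate to $[-R_0\varsigma,R_0\varsigma]$. We define $\cG$ by three conditions. The first is \eqref{eq:split}. The second is
\begin{equation}\label{eq:G1}
\|\Delta\|_2^2\le(1+\eps)S,\qquad\|\Delta-\Delta^\flat\|_2\le\eta\sqrt S .
\end{equation}
The third is that
\begin{equation}\label{eq:G2}
\Big|\sum_e\big(\phi(\xi_e)-\E\phi(\chi)\big)(A_e^\flat)^2\Big|\le\eta S,\qquad\big|\langle h(\Xi)\circ A^\flat,\Omega\rangle\big|\le\eta\sqrt S
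\end{equation}
for all $A,\Omega$ of rank at most $2\kappa n$ with $\|A\|_2\le2\sqrt S$ and $\|\Omega\|_2\le1$.

We first estimate the probability that \eqref{eq:G1} fails under $\PG$. There $\|\Delta\|_2^2=\beta n\sum_l\lambda_l^2\|B_l\|_2^2$ has mean at most $S$, and $\|\Delta\|_2$ is distributed as a $\frac k{2n}$-Lipschitz function of a standard Gaussian vector. So the first inequality fails with probability at most $e^{-c\eps^2nk}$.

For the second inequality, condition on a tame $H$. Let $D_i$ be the block subdiagonal part of $H_i$, with the $l$-th block multiplied by $\lambda_l$. Then $\Delta=\Delta_0+\Delta_1$ with $\Delta_i=-\sqrt{\beta n}\,V_+D_iV^*$, and
\[
\|\Delta_1\|_2\le C(k/n)\sqrt S,\qquad\|D_0\|\le Ck/n,\qquad\|D_0\|_2^2\le Ck^3/n^2 .
\]
Every entry of $\Delta_0$ has fourth moment at most $C\|D_0\|_2^4/n^2\le C\varsigma^4$. For the diagonal entries this uses that $D_0$, padded to a square matrix, has trace zero. Hence $\|\Delta_0-\Delta_0^\flat\|_2$ has mean at most $C\sqrt S/R_0$. It is also a $Ck/\sqrt n$-Lipschitz function of $O$. For $R_0$ large and $c_1$ small, \eqref{eq:BG} shows that the second inequality fails with conditional probability at most $e^{-c\eta^2nk}$.

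By \eqref{eq:comp1}, the $\P$-probability that $H$ is tame and \eqref{eq:G1} fails is therefore at most $e^{-k^3/n}$, provided $c_1$ is small.

For fixed $A$ and $\Omega$, Hoeffding's inequality gives \eqref{eq:G2} with $\eta/2$ in place of $\eta$, outside an event of probability $4e^{-c'n^2}$. Here $c'>0$ depends on $h,\eta,R_0$, but not on $\kappa$. After division by $S$ and $\sqrt S$ respectively, the two expressions in \eqref{eq:G2} are Lipschitz functions of $(A/\sqrt S,\Omega)$, with a constant that depends only on $h$ and $C_U$. It is thus enough to check them on a net of size $e^{C'\kappa n^2}$, with $C'$ independent of $\kappa$. For small $\kappa$, \eqref{eq:G2} fails with probability at most $4e^{-c'n^2/2}$, which is at most $e^{-k^3/n}$ if $c_1$ is small and $n$ is large.

With Lemma~\ref{lem:tame} we get $\P(\cG^c)\le3e^{-k^3/n}\le e^{-2S}$. This proves (i).

\smallskip
\noindent\emph{Step 3: the correction.} Let $\Psi=h(\Xi)\circ\Delta^\flat$. Let $\widehat N$ be the point nearest to $\Psi$, in Hilbert--Schmidt norm, in the closed convex set
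\[
\mathcal K=\big\{A:\ A\Pi=0,\ \|A\|\le b\big\},\qquad b=2\|h\|_\infty\sqrt{S/(\kappa n)} .
\]
Then $N=\widehat N/\sqrt{\beta n}$ satisfies (ii).

On $\cG$ we have $\|\Psi\|_2\le2\|h\|_\infty\sqrt S$, so $\Psi(1-\Pi)$ has at most $\kappa n$ singular values above $b$. Removing them gives a point $\Psi(1-\Pi')\in\mathcal K$, where $\Pi'$ is an orthogonal projection of rank at most $2\kappa n$. The matrix $\Delta$ has rank at most $k\le\kappa n$. So \eqref{eq:G2}, with $A=\Delta$ and $\Omega$ proportional to $\Psi\Pi'$, yields
\[
\|\Psi-\widehat N\|_2\le\|\Psi\Pi'\|_2\le\eta\sqrt S .
\]
The map $\cT_t$ sends $\Xi$ to $\Xi+t\Phi$, where $\Phi=\Delta+\widehat N$. We conclude that
\begin{equation}\label{eq:Phi}
\|\Phi-\tau(\Xi)\circ\Delta^\flat\|_2\le2\eta\sqrt S\qquad\text{on }\cG .
\end{equation}

\smallskip
\noindent\emph{Step 4: change of variables.} In the coordinates \eqref{eq:coord}, $\cT_t$ is the triangular map
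\[
Y_l\mapsto Y_l-t\lambda_l(1-\Pi_{\le l})Y_l,\qquad Y^\perp\mapsto Y^\perp+t\widehat NV^\perp .
\]
The matrices $\Delta$, $\Pi$ and $V^\perp$ do not depend on $Y^\perp$, and the projection onto $\mathcal K$ is $1$-Lipschitz. Hence $Y^\perp\mapsto\widehat NV^\perp$ is Lipschitz with constant $\|h'\|_\infty R_0\varsigma$. Its derivative $\mathcal A$, a real linear map defined almost everywhere, satisfies
\[
\|\mathcal Aw\|_2\le\big\|h'(\Xi)\circ\Delta^\flat\circ(w(V^\perp)^*)\big\|_2\quad\text{for all }w,\qquad\text{so}\qquad\|\mathcal A\|_2^2\le\sum_eh'(\xi_e)^2(\Delta_e^\flat)^2 .
\]
Take $c_1$ so small that $T(\|h'\|_\infty+\|\tau\|_\infty)R_0\varsigma\le s_0$ and $T\max_l\lambda_l\le\eps/2$. Then $\cT_t$ is injective. By Fubini's theorem and the area formula, $\P(\cT_tE)=\E[\one_Ee^{\Lambda_t}]$, where
\[
\Lambda_t=-\sum_e\big(U(\xi_e+t\Phi_e)-U(\xi_e)\big)+\beta m\sum_l(n-lm)\log(1-t\lambda_l)+\log\det(1+t\mathcal A).
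\]
Let $\cD$ be the derivative of $\Lambda_t$ at $t=0$. We bound the three second-order remainders on $\cG$.

The function $\Phi\mapsto\sum_e[U(\xi_e+t\Phi_e)-U(\xi_e)-tU'(\xi_e)\Phi_e]$ has gradient of norm at most $C_Ut^2\|\Phi\|_2$. By \eqref{eq:Phi}, replacing $\Phi$ with $\tau(\Xi)\circ\Delta^\flat$ changes its value by at most $\eps t^2S$, if $\eta$ is small in terms of $h$ and $\eps$. After this replacement, its value is at most
\[
\frac{t^2}2\sum_e\tau(\xi_e)^2(\Delta^\flat_e)^2\sup_{|s|\le s_0}U''(\xi_e+s).
\]
For the second term of $\Lambda_t$ we use $\log(1-t\lambda_l)\ge-t\lambda_l-\frac12(1+\eps)t^2\lambda_l^2$. For the third, the bounds $\|t\mathcal A\|\le s_0$ and $|\Tr\mathcal A^i|\le\|\mathcal A\|^{i-2}\|\mathcal A\|_2^2$ for $i\ge2$ give
\[
\log\det(1+t\mathcal A)\ge t\Tr\mathcal A-\tfrac12(1+2s_0)t^2\|\mathcal A\|_2^2 .
\]
Adding the three bounds, we obtain
\[
\Lambda_t\ge t\cD-\frac{t^2}2\Big(\sum_e\phi(\xi_e)(\Delta_e^\flat)^2+(1+3\eps)S\Big).
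\]
By \eqref{eq:G1} and \eqref{eq:G2}, the sum over $e$ is at most $((1+\eps)^2+\eta)S$. Hence $\Lambda_t\ge t\cD-(1+C\eps)t^2S$ on $\cG$. This proves (iii) and Proposition~\ref{prop:disp}.\qed

\end{document}
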